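# Overfitting laws for the time-averaged focused information criterion in autoregressive models

Claude

*Autonomous unpublished manuscript*

SUMMARY

When the focus is the conditional mean of a time series, the focused information criterion FIC changes with time, and Pandhare and Ramanathan (2018) suggest averaging it over time points. We ask how many time points are needed. The setting is a stationary autoregression whose independent innovations have a density and all moments. It is fitted by an asymptotically linear $M$-estimator with up to $q$ superfluous lags, and the criterion is averaged over the last $m$ time points. The sample size tends to infinity first.

We prove that the expected number of superfluous lags retained and the excess risk are both of exact order $1+q/m$, whether or not the bias-corrected estimate of squared bias is truncated at zero. On the same time points, the excess risk of AIC is bounded. We obtain the limit law of the order selected by the untruncated criterion as $q\to\infty$, for every growth rate of $m$. These laws include Shibata's law for AIC as the extreme case $m/q\to\infty$. For a single forecast of a Gaussian autoregression, the untruncated criterion selects the true order with probability asymptotic to $0.744\ldots\times q^{-1/2}\log q$. The plug-in criterion overfits by a positive fraction of $q$ however long the window is, and follows a deformed arcsine law when $q,m\to\infty$.

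## 1. INTRODUCTION

The focused information criterion of Claeskens and Hjort (2003) ranks models by the estimated mean squared error of a chosen focus parameter. In an autoregression the natural focus is the conditional mean. It depends on the recent past, so each time point has its own criterion. Claeskens et al. (2007) select the order for a given forecast. Pandhare and Ramanathan (2018, Remark 4), who construct FIC from general $M$-estimators, follow Rohan and Ramanathan (2011) in averaging the scores over time. They then compare FIC with AIC and BIC by counting correct selections among a few candidate orders.

This leaves the length of the averaging window to the user. A short window keeps the criterion focused on the forecasts of interest. In linear regression, averaging over all design points gives back AIC (Claeskens and Hjort, 2008). How long must the window be for the selection to be reliable, and does the answer depend on the $M$-estimator?

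For AIC, overfitting is well understood. Shibata (1976) and Woodroofe (1982) showed that the number of superfluous parameters converges to the time of the maximum of a random walk. However many lags are offered, the true order is selected with limiting probability at least $0.71$. Ing and Wei (2005) and Jirak and Köstenberger (2024) develop the corresponding efficiency theory.

For FIC, the limit experiment with a fixed list of models is reviewed by Claeskens and Hjort (2026), and Lohmeyer et al. (2019) compare the plug-in and bias-corrected versions in vector autoregressions. Unbiased risk estimation is known to be unstable in ill-posed inverse problems (Cavalier and Golubev, 2006). We know of no counterpart of the Shibata–Woodroofe law for a criterion focused on a limited number of time points.

We supply one here. The window must be at least of the order of the number of candidate lags, and the choice of $M$-estimator makes no difference. Let $K$ be the number of superfluous lags retained by the bias-corrected criterion, and $K^+$ the number retained by its truncated version. Under the assumptions of Section 2, with $n\to\infty$ followed by $q\to\infty$, the results are as follows.

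| Window | Law of $K$ | Limit of $P(K=0)$ | Limit of $P(K^+=0)$ |
|---|---|---|---|
| $m/q\to\gamma\in(0,\infty]$ | $K\to K_\gamma$ | $\pi(\gamma)$ | $\{1+\pi(\gamma)\}/2$ |
| $m\to\infty$, $m/q\to0$ | $mK/q\to4U\chi_1^2$ | $0$ | $1/2$ |
| $m$ fixed | $K/q\to1-T_2$ | $0$ | $P(\chi^2_m\le m)$ |

Here $K_\gamma$ has an explicit generating function, and $\pi$ increases strictly from $0$ to Shibata's constant. The variable $U$ is uniform and independent of $\chi_1^2$, and $T_2$ minimizes a squared Bessel process with linear drift.

The cause is that the lags, although they can be made uncorrelated, are not orthogonal over a short window. The apparent gain from adding one lag therefore contains cross products with all the lags still omitted. Their total variance is of order $q/m$, while the penalty per lag is about $2$.

## 2. PRELIMINARIES

### 2·1. *Notations and assumptions*

We observe $X_1,\dots,X_n$ from the model $X_t=\alpha_1X_{t-1}+\dots+\alpha_pX_{t-p}+Z_t$, where $p\ge0$. The candidate orders are $p+k$, $0\le k\le q$. Put $Y_{t,k}=(X_{t-1},\dots,X_{t-p-k})^{\rm T}$ and $\Gamma_k=E(Y_{t,k}Y_{t,k}^{\rm T})$. Let $\theta_k$ be the true coefficient vector padded with $k$ zeros, and let $\hat\theta_k$ be its estimator.

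*Assumption* 1. The polynomial $1-\sum\alpha_iz^i$ has degree $p$ and no zero with $|z|\le1$, and $\{X_t\}$ is the stationary solution.

*Assumption* 2. The $Z_t$ are independent and identically distributed, with a density, mean zero, variance $\sigma^2$ and finite moments of all orders.

*Assumption* 3. There is a function $\psi$, with $E\psi(Z_0)=0$ and $v=E\psi(Z_0)^2\in(0,\infty)$, such that for each fixed $k$
$$n^{1/2}(\hat\theta_k-\theta_k)=n^{-1/2}\Gamma_k^{-1}\sum_{t=1}^nY_{t,k}\psi(Z_t)+o_P(1).$$
Consistent estimators $\hat v$ and $\hat\Gamma_k$ are available.

The focus at time $t$ is $\mu_t=\theta_0^{\rm T}Y_{t,0}$, estimated by $\hat\mu_{t,k}=\hat\theta_k^{\rm T}Y_{t,k}$. With sums over the window $n+2-m\le t\le n+1$, define
$$b_n(k)=\frac nm\sum_t(\hat\mu_{t,q}-\hat\mu_{t,k})^2,\qquad v_n(k)=\frac{\hat v}m\sum_tY_{t,k}^{\rm T}\hat\Gamma_k^{-1}Y_{t,k}.$$
The bias-corrected, truncated and plug-in criteria are, respectively,
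$$\begin{aligned}
{\rm FIC}(k)&=b_n(k)-v_n(q)+2v_n(k),\\
{\rm FIC}^+(k)&=\{b_n(k)-v_n(q)+v_n(k)\}_++v_n(k),\\
{\rm FIC}^\circ(k)&=b_n(k)+v_n(k).
\end{aligned}$$
The excess loss is measured on the same window:
$$L_n(k)=\frac n{vm}\sum_t(\hat\mu_{t,k}-\hat\mu_{t,0})^2 .$$

Throughout,
$$r=1+q/m,\qquad \varepsilon=m^{-1/2}+q^{-1/2}.$$
We write $\|\cdot\|_s$ for the $L^s$ norm and $|\cdot|$ for the Euclidean norm. The standard normal density and distribution function are $\phi$ and $\Phi$, with $\bar\Phi=1-\Phi$, and $B$ is a standard Brownian motion. Constants $C$ may depend on the law of $\{X_t\}$ and on the order of a moment, but not on $q$ or $m$.

### 2·2. *Discussion of assumptions*

Assumption 3 is the usual expansion of an $M$-estimator based on a loss function of the residuals. Least squares has $\psi(z)=z$. As is customary for FIC, the first $p$ lags are protected and belong to every candidate.

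The plug-in and bias-corrected estimates of squared bias are the two discussed by Pandhare and Ramanathan (2018, Section 4.4). The truncated one is that of Claeskens and Hjort (2026). In each case we estimate the bias by the difference from the wide fit.

Two standard tools are used repeatedly. The first is the martingale functional central limit theorem (Helland, 1982). Suppose that the predictable covariance of a martingale array converges in probability, at each time, to a continuous deterministic function, and that the sum of the fourth moments of the increments tends to zero. Then the array converges to the corresponding Gaussian process with independent increments.

The second is the argmax theorem (Kim and Pollard, 1990). Suppose that processes converge in law, uniformly on compact sets, to a continuous process with a unique maximizer. Then any tight sequence of their maximizers converges to that maximizer, jointly with the processes.

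## 3. ASYMPTOTIC THEORY

Define the standardized backward innovations
$$e_s=\sigma^{-1}(X_{s-p}-\alpha_1X_{s-p+1}-\dots-\alpha_pX_s).$$
By the Yule–Walker equations, $e_s$ has unit variance and is uncorrelated with every $X_u$, $u>s-p$. Hence $e=\{e_s\}$ is white noise. Its terms are independent if $p=0$ or the $Z_t$ are Gaussian, but not in general.

Let $D_1,D_2,\dots$ be independent standard normal variables, independent of $e$, and put
$$G_{ij}=\frac1m\sum_{t=1}^me_{t-i}e_{t-j},\qquad V_k=\sum_{j\le k}G_{jj},$$
$$Q_k=\sum_{k<i,j\le q}G_{ij}D_iD_j-(V_q-V_k),\qquad L(k)=\sum_{i,j\le k}G_{ij}D_iD_j.$$
Minimizing over $0\le k\le q$, define
$$K=\arg\min(Q_k+V_k),\qquad K^+=\arg\min\{(Q_k)_++V_k\},\qquad K^\circ=\arg\min Q_k.$$

LEMMA 1. *Under Assumptions 1–3 these minimizers are almost surely unique. For fixed $q$ and $m$, as $n\to\infty$, the minimizer $\hat k$ of ${\rm FIC}$ satisfies $(\hat k,L_n(\hat k))\to(K,L(K))$ in distribution. The same holds for ${\rm FIC}^+$ with $K^+$, and for ${\rm FIC}^\circ$ with $K^\circ$.*

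*Proof.* Gram–Schmidt orthonormalization turns $Y_{t,k}$ into a vector $\tilde Y_{t,k}$ whose first $p$ coordinates do not depend on $k$ and whose last $k$ coordinates are $e_{t-1},\dots,e_{t-k}$. Put $D_{n,j}=(nv)^{-1/2}\sum_{s=1}^ne_{s-j}\psi(Z_s)$. For $t$ in the window, Assumption 3 gives
$$(n/v)^{1/2}(\hat\mu_{t,k}-\hat\mu_{t,0})=\sum_{j\le k}e_{t-j}D_{n,j}+o_P(1),\qquad Y_{t,k}^{\rm T}\hat\Gamma_k^{-1}Y_{t,k}=|\tilde Y_{t,k}|^2+o_P(1).$$

By the martingale central limit theorem, $(nv)^{-1/2}\sum_s\tilde Y_{s,q}\psi(Z_s)$ is asymptotically standard normal. It changes by $o_P(1)$ if the terms with $s>n-n^{1/2}$ are dropped. Up to $o_P(1)$, the regressors in the window are functions of the $Z_s$ with $s>n-n^{1/2}$. The sum and the regressors are therefore asymptotically independent. After division by $v$ and removal of terms free of $k$, the three criteria converge jointly with $L_n$ to the stated expressions.

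Since $Z_s$ has a density, $G_{jj}>0$ almost surely. Thus $V_k$ is strictly increasing and, given $e$, each $Q_k-Q_l$ with $k<l$ is a nonconstant polynomial in $D$. Since $Q_q=0$, this excludes ties in all three criteria. The continuous mapping theorem completes the proof. □

*Remark* 1. The limit does not involve $\psi$. The same proof shows that the total loss $n(vm)^{-1}\sum_t(\hat\mu_{t,\hat k}-\mu_t)^2$ has a limit with mean $p+E\,L(K)$. Indeed, the normal variables attached to the protected lags are centred and independent of $(e,D)$. We call $E\,L(K)$ the excess risk. It equals $0$ for the narrow model and $q$ for the wide model.

All later results concern these limit variables, under Assumptions 1–3. Put
$$N_j=\sum_{i=j+1}^qG_{ij}D_i,\qquad \xi_j=G_{jj}(D_j^2-1)+2D_jN_j,$$
so that $Q_k=\sum_{j>k}\xi_j$. Reveal $e$ first, and then $D_q,D_{q-1},\dots$. In this order the $\xi_j$ are martingale differences, with conditional variances $w_j=2G_{jj}^2+4N_j^2$. Given $e$, the $N_j$ are centred Gaussian with covariances
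$$A_{jj'}=\sum_{\max(j,j')<i\le q}G_{ij}G_{ij'} .$$

LEMMA 2. *Let $s\ge2$, $1\le j,j',l\le q$ and $J\subseteq\{1,\dots,q\}$. Then*
$$\|G_{jj'}-\delta_{jj'}\|_s\le Cm^{-1/2},\qquad\|V_l-l\|_s\le Cl^{1/2},\qquad\|\xi_j\|_s\le Cr^{1/2},\tag{1}$$
$$\Big\|\max_{k\le l}|Q_0-Q_k|\Big\|_s\le C(lr)^{1/2},\qquad\Big\|\max_{k\le l}L(k)\Big\|_s\le Cl,\tag{2}$$
$$\Big\|\max_{k\le l}|L(k)-k|\Big\|_2\le C(l^{1/2}+lm^{-1/2}),\tag{3}$$
$$\|A_{jj'}-\delta_{jj'}(q-j)/m\|_2\le C\varepsilon q/m,\tag{4}$$
$$\Big\|\sum_{j\in J}\{w_j-2-4(q-j)/m\}\Big\|_2\le Cr(|J|^{1/2}+\varepsilon|J|).\tag{5}$$

*Proof.* The process $e$ is a linear filter of $\{Z_t\}$ with geometrically decaying coefficients. Hence $|{\rm cum}(e_{u_1},\dots,e_{u_a})|\le C\rho^{\max u_i-\min u_i}$ for some $\rho<1$.

Put $g_{ij}=m^{1/2}(G_{ij}-\delta_{ij})$, which has mean zero. A joint cumulant of $a\ge2$ products $e_{t-i}e_{t-j}$ is a sum, over indecomposable partitions, of products of cumulants of $e$ (Brillinger, 1981, Theorem 2.3.2). Each such partition connects the $a$ time indices by a spanning tree, with a geometrically decaying factor on every edge. Summing over the time indices one leaf at a time gives $O(m)$, whatever the lags.

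Joint cumulants of order $a$ of the $g_{ij}$ are therefore $O(m^{1-a/2})$, uniformly in the lags. This proves the first bound in (1). The same bound with $l$ in place of $m$, together with Minkowski's inequality, gives the second. Also $\|A_{jj}\|_s\le Cq/m$, which gives the third.

For (2), apply the Burkholder–Davis–Gundy inequality to $\sum_{k<j\le l}\xi_j$ with $k$ decreasing. Apply it also to each inner sum in $L(k)=m^{-1}\sum_t(\sum_{j\le k}e_{t-j}D_j)^2$, with $k$ increasing.

The process $L(k)-V_k$ is a martingale for increasing $k$. Up to time $l$ its increments have variance at most $C(1+l/m)$. Doob's inequality and the first bound in (1) give (3).

For $i>j$ and $i'>j'$, expanding the fourth moment gives, for some $\rho<1$,
$${\rm cov}(g_{ij},g_{i'j'})=1\{i-j=i'-j'\}(1-|j-j'|/m)_++O(\rho^{\,i-j+i'-j'}).\tag{6}$$
Thus $mA_{jj'}=\sum_ig_{ij}g_{ij'}$ has mean $\delta_{jj'}(q-j)+O(1)$. The covariance of its $i$th and $i'$th terms is a fourth cumulant, which is $O(1/m)$, plus two products of covariances of the form (6). For each $i$ these products sum over $i'$ to $O(1)$. Hence ${\rm var}(mA_{jj'})\le C(q^2/m+q)$, which proves (4).

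Finally, given $e$, the sum $\sum_{j\in J}N_j^2$ has mean $\sum_{j\in J}A_{jj}$ and variance $2\sum_{j,j'\in J}A_{jj'}^2$. Together with (4) and $\|G_{jj}^2-1\|_2\le C\varepsilon$, this yields (5). □

LEMMA 3. *We have $K^+\le K$ and, for every $s\ge2$,*
$$\|K\|_s+\Big\|\max_{k\le K}L(k)\Big\|_s\le Cr.$$

*Proof.* The truncated criterion equals $\max(Q_k+V_k,V_k)$. Both entries are larger at any $k>K$ than at $K$, so $K^+\le K$.

If $l<K\le2l$, then $Q_0-Q_K\ge V_K\ge V_l$. Hence either $V_l<l/2$ or $\max_{k\le\min(2l,q)}|Q_0-Q_k|\ge l/2$. By (1), (2) and Markov's inequality, this has probability at most $C(r/l)^a$ for any prescribed $a>0$. Summing over dyadic blocks gives $P(K>l)\le C(r/l)^a$, which bounds the moments of $K/r$.

For the last bound, split according to the events $K\le\lceil r\rceil$ and $2^b\lceil r\rceil<K\le2^{b+1}\lceil r\rceil$, $b\ge0$. On each, use the Cauchy–Schwarz inequality and (2). □

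Lemma 3, and (2) with $l=q$, give uniform integrability. In Theorems 1–5, convergence in distribution therefore implies convergence of the means.

## 4. THE ORDER SELECTED BY THE FOCUSED INFORMATION CRITERION

### 4·1. *Long windows*

For $0<\gamma<\infty$ define
$$a_{k,d}(\gamma)=E\,\Phi\left\{\frac{\gamma^{1/2}(\chi_d^2-2k)}{2\chi_d}\right\},$$
and put $a_{k,d}(\infty)=P(\chi^2_d>2k)$.

THEOREM 1. *If $q\to\infty$ and $m/q\to\gamma\in(0,\infty]$, then $(K,L(K))$ converges in distribution to a pair $(K_\gamma,L_\gamma)$ with*
$$E z^{K_\gamma}=\exp\Big\{\sum_{k\ge1}\frac{z^k-1}k\,a_{k,k}(\gamma)\Big\},\qquad EK_\gamma=\sum_{k\ge1}a_{k,k}(\gamma),\qquad EL_\gamma=\sum_{k\ge1}a_{k,k+2}(\gamma).$$
*The limiting probability of correct selection,*
$$\pi(\gamma)=\exp\Big\{-\sum_{k\ge1}k^{-1}a_{k,k}(\gamma)\Big\},$$
*is strictly increasing. It satisfies $\pi(0+)=0$, and $\pi(\infty)\approx0.712$ is the value for AIC.*

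*Proof.* Fix $l$. Given $e$ and $D_1,\dots,D_l$, the variables $\sum_{i>l}G_{ij}D_i$, $j\le l$, are centred Gaussian. By (1) and (4), they differ from the $N_j$ by $o_P(1)$, and their covariance matrix tends in probability to $\gamma^{-1}I_l$. Therefore $(Q_0-Q_k-V_k,L(k))_{k\le l}$ converges to $(R_k,\sum_{j\le k}D_j^2)_{k\le l}$, where
$$R_k=\sum_{j\le k}\big(D_j^2+2\gamma^{-1/2}D_jD_j'-2\big)$$
and $D'$ is an independent copy of $D$.

This random walk drifts to $-\infty$ and has no ties, and $K$ is tight by Lemma 3. The limit is thus $K_\gamma=\arg\max R_k$, with $L_\gamma=\sum_{j\le K_\gamma}D_j^2$.

Following Shibata (1976), we now use fluctuation theory. Every random walk satisfies
$$1+\sum_{k\ge1}z^kP(R_1>0,\dots,R_k>0)=\exp\Big\{\sum_{k\ge1}k^{-1}z^kP(R_k>0)\Big\},\qquad0\le z<1\tag{7}$$
(Feller, 1971, Section XII.7). Write $\chi_k^2=\sum_{j\le k}D_j^2$. Reversing the first $k$ steps shows that, for $u\ge0$,
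$$E\{\exp(-uL_\gamma);K_\gamma=k\}=P(K_\gamma=0)\,E\{\exp(-u\chi_k^2);R_1>0,\dots,R_k>0\}.$$
Apply (7) to the steps tilted by $\exp(-uD_j^2)$, and normalize by taking $u=0$ and $z\uparrow1$. This gives
$$\log E\{z^{K_\gamma}\exp(-uL_\gamma)\}=\sum_{k\ge1}k^{-1}E\{z^k\exp(-u\chi_k^2)-1;R_k>0\}.$$

Conditioning on $D$ gives $P(R_k>0)=a_{k,k}(\gamma)$, which decays exponentially in $k$. The two means follow by differentiation, since $x/k$ times the $\chi^2_k$ density is the $\chi^2_{k+2}$ density.

The variable $\log\{\chi_k/(2k)^{1/2}\}$ has a density $f$ with $f(y)/f(-y)=\exp(2ky-2k\sinh2y)<1$ for $y>0$. Moreover,
$$a_{k,k}(\gamma)=\frac12-\int_0^\infty\Big[\Phi\{(2k\gamma)^{1/2}\sinh y\}-\frac12\Big]\{f(-y)-f(y)\}\,dy.$$
So $a_{k,k}$ decreases strictly from $a_{k,k}(0+)=1/2$. The assertions about $\pi$ follow, the one at zero by monotone convergence. □

### 4·2. *Intermediate windows*

THEOREM 2. *If $m\to\infty$ and $m/q\to0$, then*
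$$\frac mq\big(K,L(K)\big)\to\big(4U\chi_1^2,\,4U\chi_1^2\big)\quad\text{in distribution},$$
*where $U$ is uniform on $(0,1)$ and independent of $\chi^2_1$. In particular, $P(K=0)\to0$ and $EK\sim E\,L(K)\sim2q/m$.*

*Proof.* Here $r\sim q/m\to\infty$ and $r/q\to0$. Fix $S>0$ and let $l=\lfloor Sr\rfloor$. By (5),
$$r^{-2}\sum_{sr<j\le l}w_j\to4(S-s)\quad\text{in probability},\qquad0\le s\le S.$$
By (1), $r^{-4}\sum_{j\le l}E\xi_j^4=O(1/r)$. Also $V_{\lfloor sr\rfloor}/r\to s$ uniformly in probability, by (1) and monotonicity. The martingale central limit theorem, followed by time reversal, gives
$$r^{-1}\big(Q_0-Q_{\lfloor sr\rfloor}-V_{\lfloor sr\rfloor}\big)\to2B(s)-s\quad\text{on }[0,S].$$

By Lemma 3, $K/r$ is tight, so it converges to the unique maximizer of $2B(s)-s$ on $[0,\infty)$. The Wiener–Hopf factorization for Brownian motion with drift (Bertoin, 1996, Chapters VI–VII) gives this maximizer the Laplace transform
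$$\frac2{1+(1+8u)^{1/2}}=\int_0^1(1+8ux)^{-1/2}dx=E\exp(-4uU\chi^2_1).$$
Finally, (3) shows that $L(K)-K=o_P(r)$. □

### 4·3. *Fixed windows*

Let $W$ be a standard Brownian motion in $\mathbb R^m$, and put
$$T_\lambda=\mathop{\arg\min}_{0\le s\le1}\{|W(s)|^2-\lambda ms\},\qquad\lambda=1,2.$$
By Lemma A1 in the Appendix, $T_\lambda$ is almost surely unique and lies in $(0,1)$. Consequently $|W(1)|>|W(T_\lambda)|$.

THEOREM 3. *If $m$ is fixed and $q\to\infty$, then*
$$q^{-1}\big(K,L(K)\big)\to\big(1-T_2,\;m^{-1}|W(1)-W(T_2)|^2\big)\quad\text{in distribution}.$$
*The same holds for $K^\circ$, with $T_1$ in place of $T_2$. Both coordinates of these limits are almost surely positive.*

*Proof.* With $k=q-\lfloor qs\rfloor$, put
$$W_q(s)=q^{-1/2}\sum_{k<j\le q}(e_{1-j},\dots,e_{m-j})^{\rm T}D_j .$$
Since $e$ is ergodic white noise, the predictable covariance of $W_q(s)$ tends to $sI_m$ in probability. The fourth moments of the increments sum to $O(1/q)$. Hence $W_q\to W$. Uniformly in $s$,
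$$\frac{Q_k}q=\frac{|W_q(s)|^2}m-s+o_P(1),\qquad\frac{V_k}q=1-s+o_P(1),\qquad\frac{L(k)}q=\frac{|W_q(1)-W_q(s)|^2}m.\tag{8}$$
The argmax theorem completes the proof. □

## 5. IMPORTANT VARIANTS AND SPECIAL CASES

### 5·1. *The plug-in criterion*

Pandhare and Ramanathan (2018, Remark 3) note that the plug-in estimate of squared bias may be preferred because it cannot be negative. For order selection it has a defect that no window removes. Define
$$h_\gamma(s)=\frac{\gamma s+s^2}{1+\gamma}\quad(0\le\gamma<\infty),\qquad h_\infty(s)=s.$$

THEOREM 4. *If $q,m\to\infty$ and $m/q\to\gamma\in[0,\infty]$, then $L(K^\circ)-K^\circ=o_P(q)$ and*
$$P(K^\circ\le xq)\to\frac2\pi\arccos\{h_\gamma(1-x)^{1/2}\},\qquad0\le x\le1.$$
*The limit of $E\,L(K^\circ)/q$ increases from $1-2/\pi$ at $\gamma=0$ to $1/2$ at $\gamma=\infty$.*

*Proof.* By (5), $(2qr)^{-1}\sum_{j>q-\lfloor qs\rfloor}w_j\to h_\gamma(s)$ in probability. By (1), $(qr)^{-2}\sum_jE\xi_j^4=O(1/q)$. Hence
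$$(2qr)^{-1/2}Q_{q-\lfloor qs\rfloor}\to B\{h_\gamma(s)\}\quad\text{on }[0,1].\tag{9}$$
So $h_\gamma(1-K^\circ/q)$ converges to the time of the minimum of $B$ on $[0,1]$, which has Lévy's arcsine law.

The statement about $L$ follows from (3). An arcsine variable has mean $1/2$ and its square root has mean $2/\pi$, while $h_\gamma(s)$ increases with $\gamma$. This gives the last assertion. □

The case $\gamma=\infty$ amounts to halving the penalty of AIC, which gives the familiar minimal penalty (Arlot, 2019).

### 5·2. *The truncated criterion*

Put $\pi(0)=0$.

THEOREM 5. (i) *If $q,m\to\infty$ and $m/q\to\gamma\in[0,\infty]$, then $(K^+,L(K^+))$, normalized as in Theorem 1 or 2, converges in distribution. The limit is the equal mixture of the limit in that theorem and the point mass at $(0,0)$. Thus truncation halves the excess risk asymptotically, and $P(K^+=0)\to\{1+\pi(\gamma)\}/2$.*

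(ii) *If $m$ is fixed and $q\to\infty$, then $P(K^+=0)\to P(\chi^2_m\le m)$. Moreover, for some $c>0$,*
$$\liminf P[\min\{K^+,L(K^+)\}\ge cq]>0.$$

*Proof.* If $Q_0\le0$, then $K^+=0$. If $Q_K\ge0$, then $K^+=K$, because truncation can only raise the criterion and leaves it unchanged at $K$.

(i) By (9), $(2qr)^{-1/2}Q_0$ is asymptotically standard normal. By (2) and Lemma 3, $Q_0-Q_K=O_P(r)=o_P\{(qr)^{1/2}\}$. Hence $K^+=K\,1\{Q_0>0\}$ with probability tending to one. It remains to show that the sign of $Q_0$ is asymptotically independent of the processes that determine $K$ and $L(K)$.

Suppose $\gamma=0$, and take $l=\lfloor Sr\rfloor$. Apply the martingale central limit theorem to the increments $\xi_j/(2qr)^{1/2}$, $j=q,\dots,l+1$, followed by $\xi_j/r$, $j=l,\dots,1$. Its conditions were verified in Theorems 2 and 4. The two blocks have independent limits, and the first sums to $(2qr)^{-1/2}Q_0+o_P(1)$.

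Suppose $\gamma>0$, and fix $l$. Consider the vector martingale with increments
$$\big(\xi_i/(2qr)^{1/2},\,G_{i1}D_i,\dots,G_{il}D_i\big),\qquad i=q,\dots,l+1.$$
It is independent of $D_1,\dots,D_l$, and it satisfies the fourth-moment condition by (1). The only predictable covariances not yet computed are $2(2qr)^{-1/2}\sum_{i>l}G_{ij}N_i$, $j\le l$. Given $e$, the last sum is centred Gaussian, with variance at most
$$A_{jj}\Big(\sum_{i,i'}A_{ii'}^2\Big)^{1/2}=O_P(q^{1/2}).$$
Here we used (4), $q/m=O(1)$ and $\varepsilon^2=O(1/q)$. These covariances therefore vanish, which gives the required independence.

(ii) By (8), the truncated criterion divided by $q$ converges to
$$F(s)=\{|W(s)|^2/m-s\}_++1-s.$$
On the event $|W(1)|^2>m$, this agrees with the untruncated limit near $s=1$, so $\min F<F(1)$ by Lemma A1. Hence $\limsup P(K^+=0)\le P(\chi^2_m\le m)$. The matching lower bound comes from the event $Q_0\le0$.

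It also follows that, for some $\delta>0$, the event $Q_{K^+}+V_{K^+}\le Q_0-\delta q$ has probability bounded away from zero for large $q$. On this event,
$$|W_q(1)|^2-|W_q(1-K^+/q)|^2=m(Q_0-Q_{K^+}+V_{K^+})/q\ge m\delta.$$
Since $W_q$ converges to a continuous process, the last assertion follows from (8). □

### 5·3. *A single forecast*

Take $m=1$. By Theorem 3, $P(K=0)$ and $P(K^\circ=0)$ tend to zero. We now find their exact rate. Let
$$S_k=\sum_{j\le k}e_{1-j}D_j,\qquad\tau=\min\{k\ge1:S_k\le0\},\qquad c_e=E|S_\tau|.$$

THEOREM 6. *Let $m=1$. Then $0<c_e<\infty$. As $q\to\infty$, the probability of correct selection is asymptotic to*
$$\frac{c_e\,\lambda^{1/2}\exp(-\lambda/2)}{2\pi\,\bar\Phi(\lambda^{1/2})}\;\frac{\log q}{q^{1/2}},$$
*with $\lambda=2$ for $K$ and $\lambda=1$ for $K^\circ$. If the innovations are Gaussian or $p=0$, then $c_e=2^{-1/2}$, and*
$$P(K=0)\sim\frac{\exp(-1)}{2\pi\bar\Phi(2^{1/2})}\,\frac{\log q}{q^{1/2}}=0.744\ldots\times\frac{\log q}{q^{1/2}}.$$

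*Proof.* Let $\Delta\ge1$ be the least number such that
$$V_k-V_{k-1}\le\Delta k^{1/4},\qquad k\le\Delta(1+V_{k-1})\qquad\text{for all }k\ge1.\tag{10}$$
For $x\ge4$ and $s>4$, the bounds (1) give
$$P(\Delta>x)\le Cx^{-s}\sum_{k\ge1}k^{-s/4}+C\sum_{k>x}k^{-s/2}.$$
So $\Delta$ has all moments. We write $C_\Delta$ for any quantity bounded by a fixed polynomial in $\Delta$.

Condition on $e$. Then $(S_k)$ is a Brownian motion observed at the times $V_k$. The true order is selected exactly when
$$(S_q-S_k)^2>S_q^2-\lambda V_k,\qquad1\le k\le q.$$
By symmetry we may take $S_q=(\lambda u)^{1/2}>0$. The condition at $k=q$ says that $u<V_q$, and the conditions with $V_k>u$ hold automatically.

Given $S_q$, the variables $S_q-S_k$ are the values at the times $V_k$ of a Brownian bridge from $(\lambda u)^{1/2}$ to $0$, of length $V_q$. Let $\zeta(t)=(\lambda u)^{1/2}+B(t)$, and let $\phi_t$ be the $N(0,t)$ density. On $[0,u]$, the law of the bridge has density $\phi_{V_q-u}\{\zeta(u)\}/\phi_{V_q}\{(\lambda u)^{1/2}\}$ with respect to the law of $\zeta$. The conditional probability of correct selection is therefore
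$$I_q=\lambda^{1/2}\int_0^{V_q}E\big[\phi_{V_q-u}\{\zeta(u)\};\mathcal E_u\big]\,u^{-1/2}\,du,\tag{11}$$
where
$$\mathcal E_u=\{\zeta(V_k)^2>\lambda(u-V_k)\text{ for all }k\ge1\text{ with }V_k<u\}.$$

Lemma A2 gives $P(\mathcal E_u)\le C_\Delta u^{-1/2}$ and
$$u^{1/2}P(\mathcal E_u)\to\beta=\frac{\phi(\lambda^{1/2})}{\bar\Phi(\lambda^{1/2})}E(|S_\tau|\mid e).$$
For an upper bound in (11), use $\phi_t\le(2\pi t)^{-1/2}$, the almost sure limit $V_q/q\to1$, and
$$\int_1^V\frac{du}{u(V-u)^{1/2}}\sim\frac{\log V}{V^{1/2}}.$$
These give $\limsup q^{1/2}I_q/\log q\le\beta\{\lambda/(2\pi)\}^{1/2}$. Since $q/\Delta-1\le V_q\le\Delta q^{5/4}$, the same calculation gives $q^{1/2}I_q/\log q\le C_\Delta$ for all $q\ge2$.

For the lower bound, restrict (11) to $u\le q/(\log q)^4$. For large $q$, uniformly in this range, $|\zeta(u)|\le q^{1/2}/\log q$ outside an event of probability at most $1/q$. When this inequality holds, $\phi_{V_q-u}\{\zeta(u)\}\sim(2\pi q)^{-1/2}$ uniformly. Hence the lower limit equals the upper one. Dominated convergence removes the conditioning, and $0<\beta\le C_\Delta$ shows that $0<c_e<\infty$.

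If the $e_s$ are independent, then $(S_k)$ is a random walk with continuous symmetric steps of unit variance. By Spitzer's formula, its mean ladder height is $2^{-1/2}$ (Feller, 1971, Section XVIII.5). □

## 6. APPLICATION: FORECAST RISK

### 6·1. *Comparison with AIC under local misspecification*

In the local misspecification experiment of Claeskens and Hjort (2003), the vector $D$ has law $N_q(\eta,I_q)$. Here it remains independent of $e$. The loss on the window becomes
$$L_\eta(k)=(D^{(k)}-\eta)^{\rm T}G(D^{(k)}-\eta),\qquad D^{(k)}=(D_1,\dots,D_k,0,\dots,0)^{\rm T}.$$
The AIC choice in this experiment is $K^{\rm A}=\arg\max_k\sum_{j\le k}(D_j^2-2)$.

THEOREM 7. *Let $a\ge0$. There are constants $c,C>0$, depending only on $a$ and the law of $\{X_t\}$, such that the following holds for all $q,m\ge1$ and $|\eta|\le a$. For $\hat k=K$ and for $\hat k=K^+$,*
$$c(1+q/m)\le E_\eta\hat k\le C(1+q/m),$$
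$$c(1+q/m)-|\eta|^2\le E_\eta L_\eta(\hat k)\le C(1+q/m).$$
*For $\hat k=K^\circ$ the same bounds hold with $q$ in place of $1+q/m$. In contrast, $E_\eta L_\eta(K^{\rm A})\le C$.*

*Proof.* First let $\eta=0$. Write $\bar r=r$ for $K$ and $K^+$, and $\bar r=q$ for $K^\circ$. Lemma 3 and (2) give $\|\hat k\|_2+\|L(\hat k)\|_2\le C\bar r$. We claim that, for some $c>0$ and all $q,m$,
$$P[\min\{\hat k,L(\hat k)\}\ge c\bar r]\ge c.\tag{12}$$

Otherwise $\min\{\hat k,L(\hat k)\}/\bar r\to0$ in probability along some sequence of pairs $(q,m)$. If $q$ is unbounded, a subsequence falls under one of Theorems 1–5, each of which gives a contradiction.

If $q$ is bounded, pass to a subsequence with $q$ constant, on which either $m$ is constant or $m\to\infty$. In the latter case $G\to I_q$ in probability. Both for fixed $m$ and for $G=I_q$, each criterion rejects $k=0$ when $|D_1|$ is large enough, the other variables being held fixed. Also $L(k)>0$ almost surely for $k\ge1$. This is again a contradiction, so (12) holds.

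The variable $K^{\rm A}$ is independent of $e$, and $EG=I_q$. So its risk is the same as with $G=I_q$, and in that case the proof of Lemma 3 applies with $r=1$.

For general $\eta$, the likelihood ratio between $N_q(\eta,I_q)$ and $N_q(0,I_q)$, taken in either direction, has second moment $\exp(|\eta|^2)$. The Cauchy–Schwarz inequality transfers the upper bounds and (12) to $P_\eta$. To finish, use $E(\eta^{\rm T}G\eta)=|\eta|^2$ and
$$\tfrac12L(k)-\eta^{\rm T}G\eta\le L_\eta(k)\le2L(k)+2\eta^{\rm T}G\eta.\qquad\square$$

### 6·2. *Asymmetric Laplace autoregressive models*

Consider the centred asymmetric Laplace innovations used by Pandhare and Ramanathan (2018), with skewness parameter $\kappa$ and unit scale parameter. They satisfy Assumption 2. Least squares satisfies Assumption 3 with $v=(\kappa^2+\kappa^{-2})/2$. With the innovation law known, conditional maximum likelihood minimizes a convex check loss, and the convexity argument of Pollard (1991) gives Assumption 3 with $v=1/2$.

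At their value $\kappa=2$, likelihood estimation thus divides the limiting mean squared error of the estimated focus by $4.25$. By Lemma 1, it leaves the limit law of the selected order unchanged for every $q$ and $m$.

## 7. CONCLUSIONS

For bias-corrected focused order selection, truncated or not, the excess risk near a finite autoregression stays bounded if and only if $q/m$ stays bounded. When $q/m$ is large, AIC estimates the conditional mean more accurately even at the time points on which FIC was focused. Changing the $M$-estimator within Assumption 3 does not affect the selection. For growing windows and a true narrow model, truncation asymptotically halves the cost. The plug-in version incurs a fixed fraction of the excess risk of the widest model at every window length.

## 8. DISCUSSIONS

### 8·1. *Order of the limits*

As in Shibata (1976), the sample size tends to infinity before the number of lags does, and risks are means of limit distributions. A diagonal argument extends each limit law to sequences $q_n,m_n$ that grow slowly enough with $n$. We have not determined how fast they may grow. The simulations of Pandhare and Ramanathan involve at most seven lags, so our large-$q$ laws are not predictions of their tables.

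### 8·2. *Size of the departure*

Theorem 7 covers local departures of bounded norm. It does not exclude an advantage for focused selection when the omitted signal grows with $q$. It shows that, near the narrow model, a window of length $m$ costs a risk of order $q/m$.

## APPENDIX

LEMMA A1. *Let $c>0$ and $g(s)=|W(s)|^2-cs$ on $[0,1]$. Almost surely, neither $0$ nor $1$ is a local minimizer of $g$, and the global minimizer is unique.*

*Proof.* We have $P\{g(s)<0\}=P(\chi^2_m<c)>0$ for every $s>0$. By Blumenthal's zero–one law, $g$ is negative at arbitrarily small times. Given $W(1)\ne0$, the process $W(1-h)-W(1)$ is a Brownian bridge. The law of the iterated logarithm in the direction $W(1)$ shows that $g(1-h)<g(1)$ for arbitrarily small $h$.

For uniqueness, it suffices to show that $y=\min_{[0,a]}g$ almost surely differs from $\min_{[b,1]}g$, for rationals $0<a<b<1$. Condition on $W$ up to time $a$ and on its increments after time $b$. Then $W(b)$ has a density, and $\min_{[b,1]}g=H\{W(b)\}$, where
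$$H(x)=\min_{b\le s\le1}\{|x+W(s)-W(b)|^2-cs\}$$
is locally Lipschitz.

Suppose that $H$ is differentiable at $x$, that $H(x)=y$, and that the minimum is attained at $s$. Then $\nabla H(x)=2\{x+W(s)-W(b)\}$. Since $y\ge-ca$, we get $|\nabla H(x)|^2=4(y+cs)\ge4c(b-a)>0$. But the gradient of a locally Lipschitz function vanishes almost everywhere on each level set. So $\{H=y\}$ is a null set. □

The next lemma combines two known devices. One is a martingale that is constant on a square-root boundary, in the manner of Shepp (1967). The other is the evaluation of a persistence probability through the mean overshoot, as in Denisov et al. (2018). Their theorem does not apply directly, because our boundary depends on the horizon and moves on the diffusive scale.

LEMMA A2. *Let $0=V_0<V_1<\cdots$ be deterministic and satisfy (10). Let $\lambda\in\{1,2\}$, let $\zeta$ and $\mathcal E_u$ be as in (11), and put $\tau=\min\{k\ge1:B(V_k)\le0\}$. Then $P(\mathcal E_u)\le C_\Delta u^{-1/2}$ for all $u>0$, and*
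$$\lim_{u\to\infty}u^{1/2}P(\mathcal E_u)=\frac{\phi(\lambda^{1/2})}{\bar\Phi(\lambda^{1/2})}\,E|B(V_\tau)|.$$

*Proof.* We may assume $u\ge2$. Call the $V_k$ grid points and the intervals between them cells. Put
$$f(t)=(\lambda u)^{1/2}-\{\lambda(u-t)\}^{1/2},\qquad0\le t\le u.$$
This function is increasing, and $0\le f(t)\le2t/u^{1/2}$. Let $\nu$ be the first grid point in $(0,u)$ at which $B+f\le0$, with $\nu=u$ if there is none. Then $\{\nu=u\}\subseteq\mathcal E_u$.

By (10), at most $\Delta(1+x)$ cells meet $[0,x]$, and each has length at most $d(x)=\Delta^{5/4}(1+x)^{1/4}$. Let $\omega(x)$ be the largest oscillation of $B$ over one of them. Then $\|\omega(x)\|_s\le C\{\Delta(1+x)\}^{1/s}d(x)^{1/2}$. Taking $s=8$ and $s=40$ gives
$$\|\omega(x)\|_8\le C_\Delta x^{1/4}\quad(x\ge1),\qquad P\{\omega(u)>u^{1/5}\}\le C_\Delta u^{-2}.\tag{A1}$$

*A preliminary bound.* We first show that
$$P(\nu>x)\le C_\Delta x^{-1/2},\qquad1\le x<u.\tag{A2}$$
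This is trivial if $d(x)>x/2$. Otherwise the last grid point $y\le x$ satisfies $y\ge x/2$. On $\{\nu>x\}$, the process $B(t)+2t/y^{1/2}$ is nonnegative at all grid points up to $y$.

Between grid points, this process is its linear interpolant plus Brownian bridges that are independent of the grid values. The bridge on the $k$th cell reaches $-a(1+V_{k-1})^{1/4}$ with probability
$$\exp\Big\{-\frac{2a^2(1+V_{k-1})^{1/2}}{V_k-V_{k-1}}\Big\}\le\exp(-2a^2\Delta^{-3/2}k^{1/4}).$$
Take $a\ge1$ to be a large absolute multiple of $\Delta$, so that these probabilities sum to at most $1/2$. Let $\mathcal A_t$ be the event that $B(s)>-a(1+s)^{1/4}$ for all $s\le t$. The Cameron–Martin formula gives
$$P(\nu>x)\le2E[\exp\{2B(y)/y^{1/2}-2\};\mathcal A_y].$$

Let $T$ be the smaller of $y$ and the time at which $B$ first hits $y^{1/2}$. Since $\mathcal A_y\subseteq\mathcal A_T$, optional stopping bounds the last expectation by $\exp(2)P(\mathcal A_T)$. A Brownian motion started at $y^{1/2}$ stays positive for time $y$ with probability greater than $1/2$. Hence $P(\mathcal A_T)\le2P(\mathcal A_y)$.

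By the integral test of Uchiyama (1980), $P\{B(s)>-(1+s)^{1/4}\text{ for all }s\le t\}=O(t^{-1/2})$, because $\int_1^\infty(1+s)^{1/4}s^{-3/2}ds<\infty$. Since $a(1+s)^{1/4}\le a^2(1+s/a^4)^{1/4}$, scaling gives $P(\mathcal A_y)\le Ca^2y^{-1/2}$. This proves (A2). It also shows that $\tau<\infty$ almost surely, since $P(V_\tau>x)\le P(\nu>x)$ for $x<u$.

*The main term.* Let $M(t)$ be the conditional probability that $\zeta(u)<0$, given the path up to time $t$. This is a bounded martingale, and for $t<u$,
$$M(t)=\bar\Phi\Big\{\lambda^{1/2}+\frac{B(t)+f(t)}{(u-t)^{1/2}}\Big\}.$$
Optional stopping at $\nu$ yields
$$\bar\Phi(\lambda^{1/2})P(\nu=u)=E\{M(\nu)-M(0);\nu<u\}+P\{\nu=u,\ \zeta(u)<0\}.\tag{A3}$$

On $\{\nu<u\}$ we have $0\le-B(\nu)-f(\nu)\le\omega(\nu)$, because $f$ is increasing and $B+f\ge0$ at the preceding grid point. Thus
$$0\le M(\nu)-M(0)\le\omega(\nu)(u-\nu)^{-1/2}.\tag{A4}$$
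By Hölder's inequality, (A1) and (A2), for $x\ge1$,
$$u^{1/2}E\{M(\nu)-M(0);\ x<\nu\le\min(2x,u/2)\}\le C_\Delta x^{1/4}x^{-7/16}.$$
This is summable over dyadic $x$, uniformly in $u$.

For fixed $k$, as $u\to\infty$,
$$u^{1/2}\{M(\nu)-M(0)\}1\{\nu=V_k\}\to\phi(\lambda^{1/2})|B(V_k)|1\{\tau=k\}$$
almost surely, and the left side is dominated by $2\omega(V_k)$ once $u\ge2V_k$. Therefore
$$u^{1/2}E\{M(\nu)-M(0);\nu\le u/2\}\to\phi(\lambda^{1/2})E|B(V_\tau)|.\tag{A5}$$

*The remaining terms.* Let $\Omega$ be the event that $\omega(u)\le u^{1/5}$ and that $|\zeta|>2u^{1/4}$ throughout $I=[u-2u^{1/2},u]$. Given the path up to time $u/2$, the density of $\zeta(u)$ is at most $u^{-1/2}$. So $|\zeta(u)|\le u^{1/3}$ has conditional probability $O(u^{-1/6})$. For large $u$, the oscillation of $\zeta$ on $I$ is independent of that path, and it exceeds $u^{1/3}/2$ with probability $o(1)$. By (A1) and (A2),
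$$P(\nu>u/2,\ \Omega^{\rm c})=o(u^{-1/2}).$$

For large $u$, there are two possibilities on $\{\nu>u/2\}\cap\Omega$.

If $\nu\le u-u^{1/2}$, then (A4) gives $M(\nu)-M(0)\le u^{-1/20}$. Also $0<\zeta(\nu)\le\{\lambda(u-\nu)\}^{1/2}$, so $\mathcal E_u$ fails.

If $\nu>u-u^{1/2}$, then $\zeta$ is positive at a grid point in the first half of $I$. Hence it exceeds $2u^{1/4}$ throughout $I$. This forces $\nu=u$ and $\zeta(u)>0$.

Using (A2) once more, we conclude that
$$E\{M(\nu)-M(0);u/2<\nu<u\}+P\{\nu=u,\zeta(u)<0\}+P(\mathcal E_u,\ u/2<\nu<u)=o(u^{-1/2}).\tag{A6}$$

Finally, on $\mathcal E_u\cap\{\nu\le u/2\}$ we have $\zeta(\nu)<-\{\lambda(u-\nu)\}^{1/2}$, so $\omega(u)\ge u^{1/2}$. By (A1), this has probability at most $C_\Delta u^{-2}$. Together with (A2) at $x=u/2$, this gives the uniform bound on $P(\mathcal E_u)$. Together with (A3), (A5) and (A6), it gives the limit. □

## REFERENCES

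Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. arXiv:1901.07277.

Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory*. Holden-Day.

Cavalier, L. and Golubev, Yu. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. *Ann. Statist.* **34**, 1653–77.

Claeskens, G., Croux, C. and Van Kerckhoven, J. (2007). Prediction-focused model selection for autoregressive models. *Aust. N. Z. J. Statist.* **49**, 359–79.

Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. *J. Am. Statist. Assoc.* **98**, 900–16.

Claeskens, G. and Hjort, N. L. (2008). Minimizing average risk in regression models. *Economet. Theory* **24**, 493–527.

Claeskens, G. and Hjort, N. L. (2026). Focused information criteria. arXiv:2608.01082.

Denisov, D., Sakhanenko, A. and Wachtel, V. (2018). First-passage times for random walks with nonidentically distributed increments. *Ann. Probab.* **46**, 3313–50.

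Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Helland, I. S. (1982). Central limit theorems for martingales with discrete or continuous time. *Scand. J. Statist.* **9**, 79–94.

Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. *Ann. Statist.* **33**, 2423–74.

Jirak, M. and Köstenberger, G. (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

Lohmeyer, J., Palm, F., Reuvers, H. and Urbain, J.-P. (2019). Focused information criterion for locally misspecified vector autoregressive models. *Economet. Rev.* **38**, 763–92.

Pandhare, S. C. and Ramanathan, T. V. (2018). The focused information criterion for stochastic model selection problems using $M$-estimators. arXiv:1807.08386.

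Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Economet. Theory* **7**, 186–99.

Rohan, N. and Ramanathan, T. V. (2011). Order selection in ARMA models using the focused information criterion. *Aust. N. Z. J. Statist.* **53**, 217–31.

Shepp, L. A. (1967). A first passage problem for the Wiener process. *Ann. Math. Statist.* **38**, 1912–4.

Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika* **63**, 117–26.

Uchiyama, K. (1980). Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahr. verw. Geb.* **54**, 75–116.

Woodroofe, M. (1982). On model selection and the arc sine laws. *Ann. Statist.* **10**, 1182–94.
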